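\documentclass[11pt,a4paper]{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cc}{C_c^\infty}
\newcommand{\supp}{\operatorname{supp}}

\title{\Large Recovering a multidimensional elliptic diffusion from optimal stopping decisions at a single state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
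\maketitle

\begin{abstract}
An investor solves perpetual stopping problems in a model which we do not know. The model consists of a connected manifold of dimension at least two, a non-explosive Feller diffusion on it with a smooth elliptic generator, a constant discount rate and a bounded smooth running reward. We may offer any lump sum for stopping, and add any smooth running and terminal rewards supported in a fixed, arbitrarily small neighbourhood of the starting point. We prove that the investor's values at that one point determine the whole model, up to a diffeomorphism which fixes the neighbourhood. So do the indifference levels (Gittins indices) at that point. No reversibility, analyticity or threshold structure is assumed. For martingale diffusions on domains of $\R^d$ the diffeomorphism is the identity. The option to stop is essential: the values of the same reward streams held for ever do not determine the diffusion. The proof uses local rewards to displace a distant part of the stopping boundary, and allows this boundary to have singularities.

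\smallskip
\noindent{\small{\bf AMS MSC 2020}: 60G40; 60J60; 35R30; 35R35}
\end{abstract}

\section{Introduction}

Suppose that an investor owns a project whose profits are driven by a diffusion, and that she may retire from it at any time in exchange for a lump sum. The forward problem is to find the value of the project and the best time to retire. The smallest lump sum for which she would retire at once is her indifference level. Up to normalisation it is the Gittins index, see Whittle \cite{Whittle} and Karatzas \cite{Karatzas}. The inverse problem is to deduce her model from her valuations or her indifference levels.

In dimension one there is an explicit theory. Alfonsi and Jourdain \cite{AJ}, Ekstr\"om and Hobson \cite{EH} and Lu \cite{Lu} recover a volatility from perpetual American option prices, and Hobson and Klimmek \cite{HK} treat general families of terminal rewards. Our starting point is the article of Klimmek \cite{Klimmek}, which adds a running reward and asks for both the drift and the volatility. It is shown there that a one-parameter family of values leaves many solutions, and that a choice of indifference index selects one of them on the range of the optimal thresholds. These arguments depend on the optimal rule being the hitting time of a single point. The value then factorises into a reward and an eigenfunction, and the envelope theorem separates the two factors.

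With several state variables there is no such factorisation. The investor stops on a free boundary, which may be singular, and a value is an average over this boundary against an unknown measure. An observer may not even know which states the investor regards as possible. It is therefore natural to ask how much can be learned from contracts which refer only to states near the present one.

The main result of this article, Theorem \ref{t:main}, is that for smooth elliptic models without explosion or entrance from infinity, everything can be learned except the names of the hidden states. We fix a neighbourhood of the starting point, called the window. We vary the lump sum, and we vary the running and terminal rewards inside the window. The resulting indifference levels at the starting point determine the state space, the drift, the diffusion matrix, the discount rate and the investor's own running reward, up to a change of coordinates outside the window. The change of coordinates is trivial if the drift has the risk-neutral form (Corollary \ref{c:martingale}), or if indifference levels are also observed at the other states (Corollary \ref{c:index}). The latter statement is a multidimensional counterpart of the uniqueness theorem in \cite{Klimmek}. Our family of contracts is infinite-dimensional, whereas those in the one-dimensional literature have a single parameter. On the other hand, our contracts make no distinction between states outside the window.

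The closest result in several dimensions that we know of is due to C\^arstea, Lassas, Lu, Oksanen and Zhao \cite{CLLOZ}. They show that boundary measurements for the obstacle problem determine a strictly superharmonic obstacle, when the operator is the Laplacian on a known Euclidean domain. In stopping terms, this recovers a reward when the process is known. For a parabolic version they also obtain one scalar coefficient from the linear theory. Kruse and Strack \cite{KS} likewise seek a reward for a known process. For finite Markov decision processes, Batra \cite{Batra} describes what optimal actions reveal about the transition kernel when rewards are varied on the whole of a known state space.

If stopping is forbidden, our question becomes a version of the anisotropic Calder\'on problem. For the Laplace--Beltrami operator at zero frequency on a compact manifold of dimension at least three, that problem has recently been resolved in \cite{OpenAI}. Zeroth-order terms change the picture, see \cite{DEHKN}. In our class of models, the data of the linear problem \emph{never} determine the diffusion unless the window is dense (Example \ref{ex:linear}). The information must therefore come from the decision to stop, and we use no uniqueness theorem for the linear problem. That a nonlinearity can help in an inverse problem is an idea of Kurylev, Lassas and Uhlmann \cite{KLU}, developed for semilinear elliptic equations in \cite{FO, LLLS}.

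Our method is to go one order beyond the envelope theorem. To first order, a small change in the rewards is valued under the old stopping rule. The remainder is the gain from adjusting the rule, and this gain is earned at the stopping boundary. We show that a reward in the window can be chosen so that nearly all of the gain is earned close to any prescribed smooth point of the boundary. This reveals the Poisson kernel at that point, and from these kernels we obtain the discounted law of the stopped state. As the contracts vary, the boundary sweeps through the state space. The choice of reward uses Runge approximation \cite{Lax}, in the spirit of the localised potentials of Gebauer \cite{Gebauer}. The last step, in which states are labelled by Green potentials, follows Lassas, Taylor and Uhlmann \cite{LTU} and Lassas, Liimatainen and Salo \cite{LLS}.

Singularities of the boundary need separate treatment. The perturbation theory of Serfaty and Serra \cite{SS} concerns regular free boundaries, and the generic smoothness theorem of Figalli, Ros-Oton and Serra \cite{FRS} concerns the Laplacian in dimension at most four. As in \cite{FRS} we work with a monotone family of problems, but we need less than smoothness. We prove, in every dimension, that for almost every lump sum in our families the optimal rule almost surely avoids the singular points.

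\section{The forward and inverse problems}

Let $M$ be a connected smooth manifold without boundary, of dimension $d\geq 2$. Let $X$ be the diffusion on $M$ whose generator is given in local coordinates by
\[
L=\sum_{j,k} a^{jk}(x)\,\partial_j\partial_k+\sum_j b^j(x)\,\partial_j ,
\]
where the coefficients are smooth and $a(x)$ is symmetric and positive definite at each point. Let $\rho>0$ be a discount rate and let $c$ be a bounded smooth running reward. We write
\[
A=L-\rho, \qquad Rk(x)=\E_x\left[\int_0^\infty e^{-\rho t}k(X_t)\,dt\right].
\]

\begin{assumption}\label{a:feller}
$X$ does not explode, and it has the Feller property: $Rh$ vanishes at infinity for every $h\in\Cc(M)$.
\end{assumption}

A \emph{model} is a quadruple $(M,L,\rho,c)$ as above which satisfies Assumption \ref{a:feller}.

\begin{example}\label{ex:models}
The assumption holds whenever $M$ is compact. It holds on $\R^d$ if $|a|\leq C(1+|x|^2)$ and $|b|\leq C(1+|x|)$, as one sees from the Lyapunov functions $(1+|x|^2)^{\pm1}$. Taking logarithms, it also holds for asset price models on $(0,\infty)^d$ with $a^{jk}=\frac12\Sigma^{jk}(x)x_jx_k$ and $b^j=\mu_jx_j$, where the local covariance $\Sigma$ is bounded, smooth and positive definite.
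\end{example}

Fix a starting point $x_0$ and an open set $W\ni x_0$, the \emph{window}. A \emph{contract} is a triple $(f,g,\theta)$ with $f,g\in\Cc(W)$ and $\theta\in\R$. The \emph{forward problem} is to find
\begin{equation}\label{eq:forward}
V(x;f,g,\theta)=\sup_\tau\E_x\left[\int_0^\tau e^{-\rho t}(c+f)(X_t)\,dt+e^{-\rho\tau}\bigl(\theta+g(X_\tau)\bigr)\right].
\end{equation}
Stopping times may be infinite, and terms containing $e^{-\rho\tau}$ are zero on $\{\tau=\infty\}$. For a bounded smooth function $k$ put
\[
u[k](x)=\sup_\tau\E_x\left[\int_0^\tau e^{-\rho t}k(X_t)\,dt\right].
\]
Dynkin's formula gives
\begin{equation}\label{eq:reduce}
V(\cdot\,;f,g,\theta)=\theta+g+u[c+f+Ag-\rho\theta].
\end{equation}
The map $k\mapsto u[k]$ is increasing, and Lipschitz for the supremum norm. Also $u[k]=0$ if $k\leq0$, and $u[k](x)>0$ if $k(x)>0$. Hence there is a finite number $\theta^*(x;f,g)$, the \emph{indifference level}, such that immediate stopping at $x$ is optimal if and only if $\theta\geq\theta^*(x;f,g)$. We omit the state from $V$ and $\theta^*$ when it is $x_0$.

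The \emph{inverse problem} is to recover the model from $V(f,g,\theta)$, or from $\theta^*(f,g)$. Whenever we compare two models, $W$ is an open submanifold of both state spaces, so that a contract has a meaning in each. Nothing else is assumed to be shared.

\begin{definition}
Two models $(M_i,L_i,\rho_i,c_i)$, $i=1,2$, are \emph{isomorphic} if $\rho_1=\rho_2$ and there is a diffeomorphism $\Phi:M_1\to M_2$, equal to the identity on $W$, such that $c_1=c_2\circ\Phi$ and $L_1(\phi\circ\Phi)=(L_2\phi)\circ\Phi$ for all smooth $\phi$.
\end{definition}

\subsection{Summary of the main results}

In Section \ref{s:forward} we study contracts which pay a high running reward in a ball around $x_0$.

\medskip
\noindent{\bf Result for the forward problem:} {\it For these contracts and almost every lump sum in the relevant interval, the optimal rule almost surely stops only at smooth points of the boundary. Adding $\eps h$ to the running reward changes the value by a linear term plus a remainder of order $\eps^2$. For suitable $h$ supported in the window, the remainder is an integral over the stopping boundary, and an arbitrarily large share of it comes from any given neighbourhood of any given smooth point.}

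\medskip
In Section \ref{s:inverse} we apply this to two models at once.

\medskip
\noindent{\bf Solution to the inverse problem:} {\it Two models have the same values at $x_0$ for all contracts if and only if they have the same indifference levels at $x_0$, and this happens if and only if they are isomorphic.}

\section{The forward problem: moving the stopping boundary}\label{s:forward}

We begin with the classical tools. A function is called \emph{harmonic} if it solves $Aw=0$. For an open set $O$ let $\tau_O=\inf\{t\geq0:X_t\notin O\}$ and
\[
G_Ok(x)=\E_x\left[\int_0^{\tau_O}e^{-\rho t}k(X_t)\,dt\right],\qquad
H_O\phi(x)=\E_x\left[e^{-\rho\tau_O}\phi(X_{\tau_O})\right].
\]
For bounded Borel $\phi$ and $k$, the function $H_O\phi$ is harmonic in $O$, and
\begin{equation}\label{eq:markov}
H_ORk=Rk-G_Ok .
\end{equation}
Suppose that $w$ is bounded and continuous on $\overline O$, locally $C^{1,1}$ in $O$, and that $Aw$ is bounded. By the It\^o--Krylov formula \cite{Krylov} and non-explosion, for all stopping times $\sigma\leq\tau_O$,
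\begin{equation}\label{eq:ito}
w(x)=\E_x\left[e^{-\rho\sigma}w(X_\sigma)-\int_0^\sigma e^{-\rho t}Aw(X_t)\,dt\right].
\end{equation}
We use three consequences of ellipticity. First, if $X$ starts in a connected open set, then with positive probability it reaches any given ball in that set before leaving the set. Second, there is Harnack's inequality \cite[Theorems 8.17 and 8.18]{GT}. For small coordinate balls $B(x,r)$ with centres in a compact part of a chart, and $w\geq0$ of class $C^{1,1}$,
\begin{equation}\label{eq:harnack}
\sup_{B(x,r)}w\leq C\left(w(x)+r\,\|Aw\|_{L^d(B(x,4r))}\right).
\end{equation}
In particular, non-negative harmonic functions on a connected open set which are bounded at one point form a relatively compact family for locally uniform convergence. Third, there is unique continuation \cite{Aronszajn}. If a distribution on a connected open set solves a homogeneous second-order elliptic equation with smooth real coefficients, and vanishes on a non-empty open subset, then it is zero.

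\begin{lemma}\label{l:obstacle}
Let $k$ be bounded and smooth, $u=u[k]$ and $\Omega=\{u>0\}$.
\begin{enumerate}
\item[i)] $u$ is bounded, non-negative, locally $C^{1,1}$ on $M$ and smooth in $\Omega$. Almost everywhere, $Au=-k1_\Omega$ and $Au+k\leq0$. The stopping time $\tau_\Omega$ is optimal, so $u=G_\Omega k$.
\item[ii)] Let $w\geq0$ be locally $C^{1,1}$, with $w$ and $Aw$ bounded. If $Aw+k\leq0$ a.e.\ on an open set $O$ and $w\geq u$ on $\partial O$, then $w\geq u$ on $O$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variational inequality and the interior $C^{1,1}$ estimates are classical on compact state spaces and for problems stopped on leaving a smooth relatively compact domain, see \cite{BL} and \cite[Chapter 1]{Friedman}. Since $X$ does not explode, the values along an exhaustion of $M$ increase to $u$, and these local statements pass to the limit. Optimality of $\tau_\Omega$ follows from (\ref{eq:ito}). For ii), note that $A(u-w)\geq0$ on $O\cap\{u>w\}$ and $u-w\leq0$ on the boundary of this set. By (\ref{eq:ito}) the set is empty.
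\end{proof}

We now introduce the contracts used to explore $M$. Choose coordinates $z$, centred at $x_0$, on a ball $\{|z|<3\}\subseteq W$. Put $B=\{|z|<1\}$ and $B'=\{|z|\leq2\}$. Fix a constant $\bar c>\|c\|_\infty$ and a function $\beta_0\in\Cc(\{|z|<3\})$ with $0\leq\beta_0\leq1$ and $\beta_0=1$ on $B'$. For each $s>\bar c$ choose a smooth function $p_s:[0,3)\to(0,s]$ with $p_s=s$ on $[0,1]$, $p_s'<0$ on $(1,3)$ and $p_s(2)=\bar c$. Define
\begin{equation}\label{eq:q}
q=\beta_0\,p_s(|z|)+(1-\beta_0)\,c .
\end{equation}
Then $q-c\in\Cc(W)$, $q\leq s$ with equality on $B$, and $|q|\leq\bar c$ outside $B'$. For real $\ell$ let
\[
u_\ell=u[q-\ell],\qquad \Omega_\ell=\{u_\ell>0\},\qquad G_\ell=G_{\Omega_\ell},\qquad H_\ell=H_{\Omega_\ell},\qquad v_\ell=G_\ell1 .
\]
These objects belong to the contract $(q-c,0,\ell/\rho)$, and their dependence on $s$ is suppressed. By a \emph{level} we mean a number $\ell\in(\bar c,s)$. For $x\in\Omega_\ell$ let $\omega^\ell_x$ be the discounted law of the stopped state, that is, the measure on $\partial\Omega_\ell$ with $H_\ell\phi(x)=\int\phi\,d\omega^\ell_x$. It is zero if $\Omega_\ell=M$.

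\begin{lemma}\label{l:connected}
Let $\ell$ be a level and let $h\in\Cc(B)$ satisfy $\|h\|_\infty<s-\ell$. Then $\{u[q-\ell+h]>0\}$ is connected and contains $\{q\geq\ell\}\supset\overline B$.
\end{lemma}

\begin{proof}
Let $k=q-\ell+h$ and $u=u[k]$. The set $\{k>0\}=\{q>\ell\}$ is a coordinate ball with closure $\{q\geq\ell\}$, and $u>0$ on this ball. On a component of $\{u>0\}$ which misses the ball we would have $Au\geq0$ with zero boundary values, contradicting (\ref{eq:ito}). If $u$ vanished at a boundary point of the ball, Hopf's lemma would give $\nabla u\neq0$ there. This is impossible at a minimum of a $C^1$ function.
\end{proof}

Let $\ell$ be a level and $\xi\in\partial\Omega_\ell$. In coordinates near $\xi$ we have $\operatorname{div}(a\nabla u_\ell)=F1_{\Omega_\ell}$, where $F$ is the sum of $\ell-q$ and terms linear in $u_\ell$ and $\nabla u_\ell$. Thus $F$ is Lipschitz, and by Lemma \ref{l:connected} it is positive near $\xi$. Caffarelli's regularity theory \cite{Caffarelli} therefore applies; see \cite{FGS} for this form of the equation. It gives the non-degeneracy estimate
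\begin{equation}\label{eq:nondeg}
\liminf_{r\downarrow0}\ r^{-2}\sup_{B(\xi,r)}u_\ell>0
\end{equation}
and the following alternative. Either $M\setminus\Omega_\ell$ has Lebesgue density zero at $\xi$, in which case $\xi$ is called \emph{singular}, or near $\xi$ the set $\Omega_\ell$ is one side of a $C^{1,\alpha}$ hypersurface, in which case $\xi$ is called \emph{regular}. In the regular case, boundary estimates for the first derivatives of $u_\ell$ show that $u_\ell$ is $C^2$ up to the hypersurface, which is then smooth by Kinderlehrer and Nirenberg \cite{KN}. Let $\Gamma_\ell$ be the set of regular points. It is relatively open in $\partial\Omega_\ell$.

\subsection{An envelope theorem with a remainder}

The function $\ell\mapsto v_\ell(x_0)$ is bounded and decreasing. We call a level \emph{good} if this function has a finite derivative there. By Lebesgue's theorem, almost every level is good.

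\begin{proposition}\label{p:envelope}
Let $\ell$ be a level and let $h$ be bounded and smooth on $M$. For $\eps>0$ put
\[
u^\eps=u[q-\ell+\eps h],\qquad Z^\eps=u^\eps-u_\ell-\eps G_\ell h .
\]
\begin{enumerate}
\item[i)] $Z^\eps\geq0$ on $M$. On any open set with compact closure in $\Omega_\ell$, the function $Z^\eps$ is harmonic for all small $\eps$.
\item[ii)] If $u^\eps>0$ on $\Omega_\ell$, then $Z^\eps=H_\ell u^\eps$ on $\Omega_\ell$.
\item[iii)] If $\ell$ is good, then $Z^\eps=O(\eps^2)$ as $\eps\downarrow0$, locally uniformly in $\Omega_\ell$.
\end{enumerate}
\end{proposition}

\begin{proof}
Using $\tau_{\Omega_\ell}$ in the perturbed problem gives $Z^\eps\geq0$. The function $Z^\eps$ is harmonic on $\Omega_\ell\cap\{u^\eps>0\}$, and $u^\eps\to u_\ell$ uniformly. This proves i). Part ii) is (\ref{eq:ito}) applied to $u^\eps$ on $\Omega_\ell$.

For iii), let $m=\|h\|_\infty$ and let $\tau^\eps$ be the exit time from $\{u^\eps>0\}$. Using $\tau^\eps$ in the unperturbed problem gives
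\[
u^\eps(x_0)\leq u_\ell(x_0)+\eps\,\E_{x_0}\left[\int_0^{\tau^\eps}e^{-\rho t}h(X_t)\,dt\right].
\]
Both $\{u^\eps>0\}$ and $\Omega_\ell$ lie between $\Omega_{\ell+m\eps}$ and $\Omega_{\ell-m\eps}$. Hence
\[
Z^\eps(x_0)\leq\eps m\bigl(v_{\ell-m\eps}(x_0)-v_{\ell+m\eps}(x_0)\bigr)=O(\eps^2).
\]
Since $\Omega_\ell$ is connected, i) and Harnack's inequality extend this bound to compact subsets.
\end{proof}

Taking $h=1$, we see that at every level $u_{\ell-\eps}\geq u_\ell+\eps v_\ell$, and that at a good level
\begin{equation}\label{eq:quadratic}
\int u_{\ell-\eps}\,d\omega_x^\ell=O(\eps^2),\qquad x\in\Omega_\ell .
\end{equation}

\subsection{Strict monotonicity of the boundary in the lump sum}

When the lump sum is reduced, every point of the old boundary enters the continuation region. At singular points the resulting gain is unusually large.

\begin{lemma}\label{l:moves}
Let $\ell$ be a level and $\xi\in\partial\Omega_\ell$. Then $\liminf_{\eps\downarrow0}\eps^{-2}u_{\ell-\eps}(\xi)$ is strictly positive, and it is infinite if $\xi$ is singular.
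\end{lemma}

\begin{proof}
Let $\chi$ be a smooth function, compactly supported in a chart and equal to one near $\xi$. The function $w=\chi\,\partial_ju_\ell$ is continuous, smooth in $\Omega_\ell$, and zero outside $\Omega_\ell$. In $\Omega_\ell$ we have
\[
Aw=-\chi\,\partial_jq+[A,\chi\partial_j]u_\ell .
\]
The commutator has order two and compactly supported coefficients, so $Aw$ is bounded. By (\ref{eq:ito}), $|w|\leq Cv_\ell$. Since $u_\ell(\xi)=0$, it follows from (\ref{eq:nondeg}) that there is $\kappa>0$ with
\[
\sup_{B(\xi,r)}v_\ell\geq\kappa r\qquad\text{for all small } r .
\]

Now let $y=u_{\ell-\eps}-u_\ell$. Then $y\geq\eps v_\ell\geq0$. By Lemma \ref{l:obstacle}, $|Ay|\leq\eps+C1_{M\setminus\Omega_\ell}$ for $\eps\leq1$. Let $\delta(r)\in[0,1]$ be the $d$-th root of the proportion of $B(\xi,4r)$ which lies outside $\Omega_\ell$. Applying (\ref{eq:harnack}) to $y$, we obtain $\kappa'>0$ such that for all small $r$ and $\eps$,
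\[
\kappa'\eps r\leq u_{\ell-\eps}(\xi)+r^2\bigl(\eps+\delta(r)\bigr).
\]
Take $r=K\eps$ with $K$ fixed. Then
\[
\liminf_{\eps\downarrow0}\eps^{-2}u_{\ell-\eps}(\xi)\geq\kappa'K-K^2\limsup_{r\downarrow0}\delta(r).
\]
The right-hand side is positive for $0<K<\kappa'$. If $\xi$ is singular it equals $\kappa'K$, and $K$ is arbitrary.
\end{proof}

\begin{corollary}\label{c:regular}
If $\ell$ is good and $x\in\Omega_\ell$, then $\omega^\ell_x$ is concentrated on $\Gamma_\ell$.
\end{corollary}

\begin{proof}
Combine Lemma \ref{l:moves}, (\ref{eq:quadratic}) and Fatou's lemma.
\end{proof}

Near a regular point, the Green function of $\Omega_\ell$ with starting point $x$ is a positive solution of the adjoint equation which vanishes on a smooth piece of the boundary. By Green's formula, its conormal derivative is the density of $\omega^\ell_x$ with respect to surface measure there. This density is continuous, and it is strictly positive by Hopf's lemma. Thus every non-empty relatively open subset of $\Gamma_\ell$ has positive measure, and at a good level
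\begin{equation}\label{eq:kernel}
\omega^\ell_x(d\xi)=K_\ell(x,\xi)\,\omega^\ell_{x_0}(d\xi),\qquad x\in\Omega_\ell,
\end{equation}
where the \emph{Poisson kernel} $K_\ell(x,\cdot)$ is continuous on $\Gamma_\ell$. It is also bounded, because Harnack's inequality gives $\omega^\ell_x\leq C_x\,\omega^\ell_{x_0}$.

The next lemma shows that the investor can be induced to stop in any part of the hidden state space.

\begin{lemma}\label{l:sweep}
Let $O\subseteq M\setminus B'$ be open and non-empty. There are $s>\bar c$ and a non-empty open interval of levels $\ell$ for which $\omega^\ell_{x_0}(O)>0$.
\end{lemma}

\begin{proof}
Fix $x\in O$. Since $R1_B(x)>0$, we have $u_{\bar c}(x)\geq R(q-\bar c)(x)>0$ for large $s$. Fix such an $s$, and shrink $O$ to a connected neighbourhood of $x$ in $\Omega_{\bar c}$. Let $\gamma(y)=\inf\{\ell:u_\ell(y)=0\}$. Then $\Omega_\ell=\{\gamma>\ell\}$, and $\bar c<\gamma\leq s$ on $O$.

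Suppose that $\gamma$ is a constant $\ell_0$ on $O$. For $\ell<\ell_0$ we have $Au_\ell=\ell-q$ on $O$, while $u_\ell\to0$ uniformly on $O$ as $\ell\uparrow\ell_0$. Hence $q=\ell_0>\bar c$ on $O$, which is false. So there are $y,y'\in O$ with $\gamma(y)<\gamma(y')$.

Let $\gamma(y)<\ell<\gamma(y')$. Then $y'\in\Omega_\ell$. By Lemma \ref{l:moves}, $\overline{\Omega_\ell}\subseteq\Omega_{\gamma(y)}$, so $y\notin\overline{\Omega_\ell}$. With positive probability, $X$ travels within $\Omega_\ell$ from $x_0$ to a small ball around $y'$, and then within $O$ to a ball around $y$ which is disjoint from $\Omega_\ell$. On this event it first leaves $\Omega_\ell$ at a point of $O$.
\end{proof}

\subsection{Focusing a perturbation at one boundary point}

In this subsection we fix a good level $\ell$, drop it from the notation, and write $\omega=\omega_{x_0}$. We also fix $\xi\in\Gamma$ and an open neighbourhood $Q$ of $\xi$. Choose a coordinate ball $B(\xi,4r)$, with compact closure in $Q$ and in its chart, in which all boundary points are regular. Let $\Gamma_0=\Gamma\cap B(\xi,r)$, and let $n(\zeta)$ be the inward unit normal at $\zeta\in\Gamma_0$. Finally fix $\chi\in\Cc(Q)$ with $\chi\geq0$ and $\chi=3$ on $B(\xi,3r)$, and put $\Lambda=\|A\chi\|_\infty$.

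We look for a reward in $B$ whose potential is very steep along $\Gamma_0$, but obeys an upper bound which does not depend on the steepness.

\begin{lemma}\label{l:steep}
For every $N>0$ there are $h\in\Cc(B)$, an open set $D\supset\overline B$ with compact closure in $\Omega$, and $t_0>0$, such that
\begin{align}
Gh&<\chi+\Lambda v &&\text{on }\partial D,\label{eq:h1}\\
Gh&\geq0 &&\text{on }\Omega\setminus D,\label{eq:h2}\\
Gh\bigl(\zeta+tn(\zeta)\bigr)&\geq Nt &&\text{for }\zeta\in\Gamma_0,\ 0<t\leq t_0.\label{eq:h3}
\end{align}
\end{lemma}

\begin{proof}
We first use a reward located near $\xi$. For small $\delta>0$ let $E$ be the set of $x$ in the closure of $B(\xi,2r)$ with $B(x,\delta)\subseteq\Omega$. This is a compact subset of $\Omega$. Choose $\beta\in\Cc(\Omega\cap B(\xi,3r))$ with $\beta\geq0$ and $\beta>0$ on $E$. Let $T_\lambda$ be the first time at which $\lambda\int_0^t\beta(X_{t'})\,dt'$ exceeds an independent standard exponential variable, and put
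\[
\psi(x)=\E_x\left[e^{-\rho T_\lambda};\,T_\lambda<\tau_\Omega\right].
\]
Then $0\leq\psi\leq1$, and the resolvent identity gives $\psi=Gk$ with $k=\lambda\beta(1-\psi)\geq0$. By interior regularity $k$ is smooth. As $\lambda\uparrow\infty$ we have $\psi\uparrow1$ on $\{\beta>0\}$. By Dini's theorem we may fix $\lambda$ so that $\psi\geq1/2$ on $E$. Note that $\psi>0$ throughout $\Omega$.

Let $\sigma$ be the smaller of $\tau_\Omega$ and the entry time of $\supp k$. Since $3\psi\leq\chi$ both on $\supp k$ and outside $\Omega$, the strong Markov property and (\ref{eq:ito}) give
\begin{equation}\label{eq:psiupper}
3\psi(x)=\E_x\left[e^{-\rho\sigma}\,3\psi(X_\sigma)\right]\leq\E_x\left[e^{-\rho\sigma}\chi(X_\sigma)\right]\leq\chi(x)+\Lambda v(x).
\end{equation}
For a lower bound let $\zeta\in\Gamma_0$ and $p=\zeta+2\delta n(\zeta)$. If $\delta$ is small then, for all such $\zeta$, we have $B(p,2\delta)\subseteq\Omega$ and $\overline{B(p,\delta)}\subseteq E$. On the annulus between these balls, $A\psi\leq0$, while Hopf's barrier $\frac12\bigl(e^{-\alpha|x-p|^2/\delta^2}-e^{-4\alpha}\bigr)$ is a subsolution for a large $\alpha$ independent of $\delta$ and $\zeta$. By comparison there is $\kappa>0$, also independent of $\delta$ and $\zeta$, with
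\begin{equation}\label{eq:psilower}
\psi\bigl(\zeta+tn(\zeta)\bigr)\geq\kappa t/\delta,\qquad 0<t\leq\delta .
\end{equation}
We choose $\delta\leq\kappa/N$.

We now move the reward into $B$. As $\Omega$ is connected, there is a connected open set $D\supset\overline B\cup\supp k$ with compact closure in $\Omega$. Suppose that a finite signed measure $\nu$ on $\partial D$ annihilates $Gh$ for all $h\in\Cc(B)$. Define a distribution on $D$ by $S(\phi)=\int G\phi\,d\nu$. For $\phi\in\Cc(D)$ we have $GA\phi=-\phi$, and so $S(A\phi)=0$. Thus $S$ solves the adjoint equation in $D$ and vanishes on $B$. By unique continuation $S=0$, and in particular $\int\psi\,d\nu=S(k)=0$. By the Hahn--Banach theorem, $2\psi$ is a uniform limit on $\partial D$ of functions $Gh$ with $h\in\Cc(B)$. Hence we may choose $h$ with
\[
\psi<Gh<3\psi\quad\text{on }\partial D .
\]
Now (\ref{eq:h1}) follows from (\ref{eq:psiupper}). Since $h-k$ vanishes outside $D$, the strong Markov property at the entry time of $\overline D$ shows that $Gh-\psi=G(h-k)\geq0$ on $\Omega\setminus D$. This gives (\ref{eq:h2}). With (\ref{eq:psilower}) it also gives (\ref{eq:h3}), if $t_0\leq\delta$ is so small that the points in question lie outside $D$.
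\end{proof}

\begin{proposition}\label{p:focus}
For every $\eta>0$ there is $h\in\Cc(B)$ such that the following hold for all sufficiently small $\eps>0$.
\begin{enumerate}
\item[i)] The function $u^\eps=u[q-\ell+\eps h]$ is positive on $\Omega$, and
\[
\int_{\partial\Omega\setminus Q}u^\eps\,d\omega<\eta\int_{\partial\Omega}u^\eps\,d\omega .
\]
\item[ii)] The function $\hat u^\eps=u[q-\ell+\eps(h-\Lambda)]$ is positive at $\xi$ and zero on $\partial\Omega\setminus Q$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $h$, $D$ and $t_0$ from Lemma \ref{l:steep}, with $N$ to be chosen. The constants $C_0$, $C_1$, $C_2$ below do not depend on $N$, although the admissible range of $\eps$ does.

By Proposition \ref{p:envelope} i), $u^\eps\geq u+\eps Gh$. Hence $u^\eps>0$ on $\Omega\setminus D$ by (\ref{eq:h2}). For small $\eps$ it is positive on $\overline D$ too, by uniform convergence.

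To control $u^\eps$ away from $\xi$, let $w=u_{\ell-\Lambda\eps}+\eps\chi$. Then
\[
Aw+q-\ell\leq-\Lambda\eps+\eps A\chi\leq0 .
\]
On the compact set $\partial D$, Proposition \ref{p:envelope} iii) and the strict inequality (\ref{eq:h1}) give, for small $\eps$,
\[
u^\eps\leq u+\eps(\chi+\Lambda v)\leq w .
\]
Since $h=0$ outside $D$, Lemma \ref{l:obstacle} ii) shows that $u^\eps\leq w$ on $M\setminus\overline D$. So by (\ref{eq:quadratic}),
\begin{equation}\label{eq:far}
\int_{\partial\Omega\setminus Q}u^\eps\,d\omega\leq\int u_{\ell-\Lambda\eps}\,d\omega\leq C_0\eps^2 .
\end{equation}

Next let $\zeta\in\Gamma_0$. For small $\eps$ we have $|Au^\eps|\leq\|q-\ell\|_\infty+1$. By (\ref{eq:h3}) and (\ref{eq:harnack}), for small $t\leq t_0$,
\[
\eps Nt\leq u^\eps\bigl(\zeta+tn(\zeta)\bigr)\leq C_1\bigl(u^\eps(\zeta)+t^2\bigr).
\]
The choice $t=\eps N/(2C_1)$ is allowed for small $\eps$, and it gives $u^\eps(\zeta)\geq t^2$. Therefore
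\begin{equation}\label{eq:near}
\int_{\partial\Omega}u^\eps\,d\omega\geq\frac{N^2\,\omega(\Gamma_0)}{4C_1^2}\,\eps^2 .
\end{equation}
Since $\omega(\Gamma_0)>0$, the estimates (\ref{eq:far}) and (\ref{eq:near}) prove i) when $N$ is large.

For ii), put $\hat w=u+\eps\chi$. Then $A\hat w+q-\ell-\eps\Lambda\leq0$, and as before $\hat u^\eps\leq\hat w$ on $\partial D$ for small $\eps$. Hence $\hat u^\eps\leq\hat w$ outside $D$, and $\hat u^\eps$ vanishes on $\partial\Omega\setminus Q$. The boundary is smooth near $\xi$, so $v(\xi+tn(\xi))\leq C_2t$ for small $t$. Proposition \ref{p:envelope} i) and (\ref{eq:h3}) now give
\[
\hat u^\eps\bigl(\xi+tn(\xi)\bigr)\geq\eps(N-\Lambda C_2)\,t .
\]
A non-negative $C^1$ function cannot grow linearly from a zero. Thus $\hat u^\eps(\xi)>0$ once $N>\Lambda C_2$.
\end{proof}

\section{The inverse optimal stopping problem}\label{s:inverse}

We first show that observations at $x_0$ give access to values at other points of the window. We then use Proposition \ref{p:focus} to compare two models on their stopping boundaries, and finally assemble these comparisons into a diffeomorphism.

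\subsection{Setup}

By Lemma \ref{l:obstacle} and (\ref{eq:reduce}), the accumulated discounted running reward plus the discounted value is a bounded supermartingale. Raising the terminal reward therefore has no effect as long as it stays below the value:
\begin{equation}\label{eq:raise}
\theta+g\leq\theta+g'\leq V(\cdot\,;f,g,\theta)\quad\Longrightarrow\quad V(\cdot\,;f,g',\theta)=V(\cdot\,;f,g,\theta).
\end{equation}

\begin{lemma}\label{l:index}
The indifference levels at $x_0$ determine the values at $x_0$ through the formula
\[
V(f,g,\theta)=\theta+\min\bigl\{g'(x_0):g'\in\Cc(W),\ g'\geq g,\ \theta^*(f,g')\leq\theta\bigr\}.
\]
\end{lemma}

\begin{proof}
For any admissible $g'$ we have $V(f,g,\theta)\leq V(f,g',\theta)=\theta+g'(x_0)$. To attain equality, let $u=V(\cdot\,;f,g,\theta)-\theta-g$. If $u(x_0)=0$, take $g'=g$. Otherwise take $g'=g+\chi u$, where $\chi\in\Cc(W\cap\{u>0\})$, $0\leq\chi\leq1$ and $\chi(x_0)=1$. This function is smooth, and (\ref{eq:raise}) gives $V(f,g',\theta)=V(f,g,\theta)=\theta+g'(x_0)$. Hence $g'$ is admissible.
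\end{proof}

\begin{lemma}\label{l:spread}
Suppose that two models have the same values at $x_0$. Fix $f$ and $\theta$, and let $u_i=u[c_i+f-\rho_i\theta]$, computed in model $i$. If both sets $\{u_i>0\}$ are connected and contain an open set $O$ with $x_0\in O\subseteq W$, then $u_1=u_2$ on $O$.
\end{lemma}

\begin{proof}
Work in either model and write $u=u_i$. We claim that for non-negative $g\in\Cc(O)$,
\[
V(f,g,\theta)=V(f,0,\theta)\iff g\leq u .
\]
One direction is (\ref{eq:raise}). For the other, suppose that $g>u$ on a closed ball in $O$. Let $\sigma$ be the first time at which $X$ enters this ball or leaves $\{u>0\}$. By (\ref{eq:ito}), the expected payoff of $\sigma$ under the contract $(f,g,\theta)$ is
\[
V(f,0,\theta)+\E_{x_0}\left[e^{-\rho\sigma}(g-u)(X_\sigma)\right].
\]
Here $g-u=0$ outside $\{u>0\}$, and by connectedness the ball is reached first with positive probability. So the expectation is positive, which proves the claim. Thus the positive continuous functions $u_1$ and $u_2$ on $O$ dominate the same non-negative test functions, and they are equal.
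\end{proof}

\begin{lemma}\label{l:window}
If two models have the same values at $x_0$, then $\rho_1=\rho_2$, and on $W$ we have $L_1=L_2$, $c_1=c_2$, $R_1c_1=R_2c_2$ and $R_1f=R_2f$ for all $f\in\Cc(W)$.
\end{lemma}

\begin{proof}
Given $f$, choose $\theta$ so negative that $c_i+f-\rho_i\theta>0$ everywhere for $i=1,2$. Then $u_i=R_i(c_i+f)-\theta$ is positive on all of $M_i$. By Lemma \ref{l:spread}, $R_1(c_1+f)=R_2(c_2+f)$ on $W$. Subtracting the case $f=0$ gives both resolvent identities. For $\phi\in\Cc(W)$ and $f=-A_1\phi$ we obtain $R_2f=R_1f=\phi$ on $W$, so $A_2\phi=-f=A_1\phi$. Hence $A_1=A_2$ on $W$. Applying these operators to $1$ and to $R_1c_1=R_2c_2$ gives the remaining statements.
\end{proof}

\subsection{Labelling states by resolvents}

We need names for the hidden states which make sense in both models. Following the idea of \cite{LTU, LLS}, we name a state by listing the values there of rewards paid in $B$. Fix a sequence $(h_n)$ in $\Cc(B)$ which is dense for the supremum norm, and define
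\[
J:M\to\R^\N,\qquad J(x)=(Rh_n(x))_{n\geq1},
\]
where $\R^\N$ has the product topology.

\begin{lemma}\label{l:jets}
Let $T$ be a distribution on $M$ of order at most two, supported in a finite set $F$. Suppose that $T(Rh)=0$ for all $h\in\Cc(B)$. Then $T\phi=\sum_{x\in F}\alpha_xA\phi(x)$ for some constants $\alpha_x$. In particular $T=0$ if $T$ has order at most one, or if $F$ is a single point and $T1=0$.
\end{lemma}

\begin{proof}
By interior estimates, $S(\phi)=-T(R\phi)$ defines a distribution on $M$. It vanishes on $B$ and satisfies $S(A\phi)=T\phi$, so it solves the adjoint equation on $M\setminus F$. This set is connected because $d\geq2$. By unique continuation, $S$ is supported in $F$. If $S$ is non-zero of order $m$ at a point of $F$, then $S\circ A$ has order exactly $m+2$ there, since its top-order symbol is a product of two non-zero polynomials. So $m=0$, which gives the formula. The special cases follow because $A$ has order two and $A1=-\rho\neq0$.
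\end{proof}

\begin{corollary}\label{c:embed}
$J$ is a homeomorphism from $M$ onto a relatively closed subset of $\R^\N\setminus\{0\}$. Near any point of $M$ there is a coordinate system consisting of functions $Rh$ with $h\in\Cc(B)$.
\end{corollary}

\begin{proof}
Lemma \ref{l:jets} with $T=\delta_x$ and $T=\delta_x-\delta_y$ shows that $J$ is nowhere zero and injective. By the Feller property, setting $J(\infty)=0$ gives a continuous injection of the compact space $M\cup\{\infty\}$. This proves the first statement. Taking $T$ to be a tangent vector at $x$ shows that the differentials of the functions $Rh$ span the cotangent space at $x$, which proves the second.
\end{proof}

\subsection{Recovering the law of the stopped state}

In this subsection two models have the same values at $x_0$. Fix $\bar c>\max_i\|c_i\|_\infty$ and $s>\bar c$, and define $q_i$ by (\ref{eq:q}), making the same choices in both models. By Lemma \ref{l:window} there is a common discount rate $\rho$, and $q_i=c_i+f$ for one and the same $f\in\Cc(W)$.

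Fix a level $\ell$ which is good for both models. Subscripts now refer to the model: we write $\Omega_i$, $\Gamma_i$, $G_i$, $H_i$ and $K_i$ for the objects at level $\ell$, and $\omega_i$ for $\omega^\ell_{x_0}$.

Let $h\in\Cc(B)$ or $h=1$. By Lemmas \ref{l:connected} and \ref{l:spread}, the functions $u[q_i-\ell+\eps h]$ of the two models agree on $B$ for all small $\eps\geq0$. By Proposition \ref{p:envelope} iii) their derivatives at $\eps=0$ are the functions $G_ih$. Hence for small $\eps$,
\begin{equation}\label{eq:agree}
G_1(q_1-\ell)=G_2(q_2-\ell),\qquad G_1h=G_2h,\qquad Z_1^\eps=Z_2^\eps\qquad\text{on }B .
\end{equation}

\begin{lemma}\label{l:transfer}
For every bounded Borel function $\phi\geq0$ on $\partial\Omega_1$ there is a non-negative $A_2$-harmonic function on $\Omega_2$ which equals $H_1\phi$ on $B$.
\end{lemma}

\begin{proof}
Let $\mathcal P\subset\R^B$ be the convex cone of restrictions to $B$ of non-negative harmonic functions on $\Omega_2$. By Harnack's inequality, $\mathcal P$ is closed for the topology of pointwise convergence.

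We claim that $K_1(\cdot,\xi)|_B\in\mathcal P$ for each $\xi\in\Gamma_1$. Apply Proposition \ref{p:focus} i) in the first model, with $\eta=1/n$ and neighbourhoods $Q_n$ shrinking to $\xi$. Let $(D_n)$ be an increasing exhaustion of $\Omega_2$ by connected open sets which contain $B$ and have compact closure in $\Omega_2$. For the $n$-th reward, choose $\eps$ so small that the conclusion of the proposition holds, that (\ref{eq:agree}) holds, and that $Z_2^\eps$ is harmonic on $D_n$. Call the two remainders $Z_{1,n}$ and $Z_{2,n}$.

In the first model $Z_{1,n}=H_1u^\eps$ by Proposition \ref{p:envelope} ii), and $Z_{1,n}(x_0)>0$. Let $\nu_n$ be the probability measure on $\Gamma_1$ proportional to $u^\eps\omega_1$. Then $\nu_n(Q_n)>1-1/n$. Since $K_1(x,\cdot)$ is bounded and continuous, (\ref{eq:kernel}) and (\ref{eq:agree}) give
\[
\frac{Z_{2,n}(x)}{Z_{2,n}(x_0)}=\frac{Z_{1,n}(x)}{Z_{1,n}(x_0)}=\int K_1(x,\zeta)\,\nu_n(d\zeta)\longrightarrow K_1(x,\xi),\qquad x\in B .
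\]
The functions on the left are non-negative and harmonic on $D_n$, and equal one at $x_0$. A subsequence therefore converges to a non-negative harmonic function on $\Omega_2$. This proves the claim.

By the Hahn--Banach theorem, $\mathcal P$ is defined by homogeneous linear inequalities, each involving finitely many points of $B$. These inequalities hold for every $K_1(\cdot,\xi)$. They therefore hold for $H_1\phi=\int_{\Gamma_1}K_1(\cdot,\xi)\phi(\xi)\,\omega_1(d\xi)$, where we have used Corollary \ref{c:regular}.
\end{proof}

\begin{proposition}\label{p:law}
The image of $\omega_1$ under $(J_1,R_1q_1)$ equals the image of $\omega_2$ under $(J_2,R_2q_2)$.
\end{proposition}

\begin{proof}
Fix $h\in\Cc(B)$ and $\alpha,\beta\in\R$, and let
\[
\phi_i=R_i(h+\beta q_i)-\alpha=R_i(h+\beta q_i-\rho\alpha).
\]
These functions are bounded and continuous. By (\ref{eq:markov}), Lemma \ref{l:window} and (\ref{eq:agree}), $H_1\phi_1=H_2\phi_2$ on $B$. Lemma \ref{l:transfer} provides non-negative harmonic functions $F_\pm$ on $\Omega_2$ which equal $H_1(\phi_1^\pm)$ on $B$. By unique continuation, $F_+-F_-=H_2\phi_2$ on $\Omega_2$. Hence $F_+\geq(H_2\phi_2)^+$ on $\Omega_2$.

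Now run the second diffusion from $x_0$. Let $\tau$ and $\sigma_n$ be its exit times from $\Omega_2$ and from the sets $D_n$ above, and put $Y=e^{-\rho\tau}\phi_2(X_\tau)$. By the strong Markov property, $\E[Y|\mathcal F_{\sigma_n}]=e^{-\rho\sigma_n}H_2\phi_2(X_{\sigma_n})$. Since $\sigma_n\uparrow\tau$ and the paths are continuous, $Y$ is measurable with respect to $\bigvee_n\mathcal F_{\sigma_n}$. So these conditional expectations converge to $Y$, and
\[
F_+(x_0)=\E\left[e^{-\rho\sigma_n}F_+(X_{\sigma_n})\right]\geq\E\left[\bigl(\E[Y|\mathcal F_{\sigma_n}]\bigr)^+\right]\longrightarrow\E[Y^+].
\]
This says that $\int\phi_1^+\,d\omega_1\geq\int\phi_2^+\,d\omega_2$. Exchanging the models gives the opposite inequality, so
\[
\int\bigl(R_1(h+\beta q_1)-\alpha\bigr)^+d\omega_1=\int\bigl(R_2(h+\beta q_2)-\alpha\bigr)^+d\omega_2 .
\]
Differentiating twice in $\alpha$, in the sense of distributions, shows that the image of $\omega_i$ under $R_i(h+\beta q_i)$ does not depend on $i$. This covers every finite linear combination of the coordinates of $(J_i,R_iq_i)$, and the Cram\'er--Wold theorem completes the proof.
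\end{proof}

\subsection{Recovering the diffusion}

\begin{theorem}\label{t:main}
Let $(M_i,L_i,\rho_i,c_i)$, $i=1,2$, be models: $M_i$ is a connected manifold without boundary of dimension $d\geq2$, $L_i$ is smooth and elliptic and satisfies Assumption \ref{a:feller}, $\rho_i>0$, and $c_i$ is bounded and smooth. Let $W$ be a common open submanifold and $x_0\in W$. The following are equivalent.
\begin{enumerate}
\item[i)] $\theta_1^*(x_0;f,g)=\theta_2^*(x_0;f,g)$ for all $f,g\in\Cc(W)$.
\item[ii)] $V_1(x_0;f,g,\theta)=V_2(x_0;f,g,\theta)$ for all $f,g\in\Cc(W)$ and $\theta\in\R$.
\item[iii)] The models are isomorphic.
\end{enumerate}
The diffeomorphism in iii) is unique, and is given by $\Phi=J_2^{-1}\circ J_1$.
\end{theorem}

\begin{proof}
An isomorphism carries one diffusion to the other and preserves all contracts. So iii) implies i), and also $J_1=J_2\circ\Phi$, which gives uniqueness. By Lemma \ref{l:index}, i) implies ii). From now on assume ii).

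\emph{The state space.} Let $O\subseteq M_1\setminus B'$ be open and non-empty. By Lemma \ref{l:sweep} there are $s$ and a level $\ell$, good for both models, with $\omega_1(O)>0$. The image of $\omega_2$ under $(J_2,R_2q_2)$ is concentrated on the range of this map, which is $\sigma$-compact. By Proposition \ref{p:law}, there are therefore $x\in O$ and $y\in M_2$ with
\begin{equation}\label{eq:match}
J_1(x)=J_2(y),\qquad R_1q_1(x)=R_2q_2(y).
\end{equation}
Moreover $J_1=J_2$ on $W\supset B'$ by Lemma \ref{l:window}. Thus $\{x\in M_1:J_1(x)\in J_2(M_2)\}$ is dense. It is closed by Corollary \ref{c:embed}, so $J_1(M_1)\subseteq J_2(M_2)$. By symmetry these sets are equal. Hence $\Phi=J_2^{-1}\circ J_1$ is a homeomorphism from $M_1$ onto $M_2$, equal to the identity on $W$. By the density of $(h_n)$,
\begin{equation}\label{eq:intertwine}
R_1h=(R_2h)\circ\Phi,\qquad h\in\Cc(B).
\end{equation}
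These functions provide local coordinates on both manifolds, so $\Phi$ and $\Phi^{-1}$ are smooth.

\emph{The generator.} Fix $x\in M_1$ and define
\[
T\phi=A_1\phi(x)-A_2(\phi\circ\Phi^{-1})(\Phi(x)).
\]
This is a distribution of order at most two supported at $x$, and $T1=0$ because $\rho_1=\rho_2$. For $h\in\Cc(B)$, equation (\ref{eq:intertwine}) gives $T(R_1h)=-h(x)+h(\Phi(x))$. This is zero, since $\Phi$ is a bijection which fixes each point of $W$. By Lemma \ref{l:jets}, $T=0$. So $\Phi$ carries $L_1$ to $L_2$.

\emph{The running reward.} We now know that $R_1f=(R_2f)\circ\Phi$ for all $f\in\Cc(W)$. In (\ref{eq:match}) we have $y=\Phi(x)$ and $q_i=c_i+f$, so $R_1c_1(x)=R_2c_2(\Phi(x))$. This identity therefore holds on a dense subset of $M_1\setminus B'$, and it holds on $W$ by Lemma \ref{l:window}. By continuity it holds everywhere. Applying $A_1$ gives $c_1=c_2\circ\Phi$.
\end{proof}

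There are two natural situations in which no relabelling is possible. The first includes martingale diffusions and the asset price models of Example \ref{ex:models}, for which it identifies the full local covariance matrix.

\begin{corollary}\label{c:martingale}
Suppose that the state spaces of two models are open subsets of $\R^d$ containing $W$, and that each drift has the form $b^j(x)=\mu_jx_j$ with constants $\mu_j$. If the indifference levels at $x_0$ agree, then the two models are identical.
\end{corollary}

\begin{proof}
Let $\Phi=(\Phi^1,\dots,\Phi^d)$ be the isomorphism. The generators agree on $W$, so the constants $\mu_j$ are the same in both models. Hence $L_1\Phi^j=(L_2x_j)\circ\Phi=\mu_j\Phi^j$. The function $\Phi^j-x_j$ thus solves $L_1w=\mu_jw$ on $M_1$ and vanishes on $W$. By unique continuation $\Phi$ is the identity.
\end{proof}

\begin{corollary}\label{c:index}
Suppose that two models have the same state space $M\supseteq W$, and that $\theta^*_1(x;f,g)=\theta^*_2(x;f,g)$ for all $x\in M$ and $f,g\in\Cc(W)$. Then the two models are identical.
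\end{corollary}

\begin{proof}
The isomorphism satisfies $\theta_1^*(x;f,g)=\theta_2^*(\Phi(x);f,g)=\theta_1^*(\Phi(x);f,g)$. So in the first model, $\Phi$ maps the continuation region of every contract onto itself. If $\Phi$ is not the identity, there is a non-empty open set $Q$ with $\Phi(Q)\cap Q=\emptyset$, and $Q$ is disjoint from $W$. By Lemma \ref{l:sweep} and Corollary \ref{c:regular}, $Q$ contains a point $\xi\in\Gamma_\ell$ for some $s$ and some good level $\ell$. Then $\Phi(\xi)\in\partial\Omega_\ell\setminus Q$. Proposition \ref{p:focus} ii) gives a contract whose continuation region contains $\xi$ but not $\Phi(\xi)$, a contradiction.
\end{proof}

The following examples show that neither the option to stop nor the Feller property can be dropped.

\begin{example}\label{ex:linear}
{\bf Values without stopping.} Take any model with $\overline W\neq M$. Let $\lambda=1+\psi$, where $\psi\in\Cc(M\setminus\overline W)$ is non-zero and so small in $C^2$ that $\lambda>0$ and $A\lambda<0$. Define
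\[
m=-\frac{\rho}{A\lambda},\qquad \tilde A\phi=m\,A(\lambda\phi),\qquad \tilde L=\tilde A+\rho,\qquad \tilde c=mc .
\]
Then $\tilde L$ is smooth and elliptic, and $\tilde L1=0$. If $w$ is bounded and $\tilde Aw=0$, then $\lambda w$ is bounded and $A$-harmonic, hence zero by (\ref{eq:ito}). Applied to the Laplace transform of the explosion time, this shows that the new diffusion does not explode. Its resolvent is then $\tilde Rk=\lambda^{-1}R(k/m)$, so $(M,\tilde L,\rho,\tilde c)$ is a model. Since $\lambda=m=1$ on $W$,
\[
\tilde R(\tilde c+f)=R(c+f)\quad\text{on }W,\qquad f\in\Cc(W).
\]
The two models thus assign the same value to each of these reward streams held for ever, from every starting point in the window. However, a diffeomorphism fixing $W$ and carrying $\tilde L$ to $L$ would satisfy $\lambda(x)^{-1}Rh(x)=Rh(\Phi(x))$ for all $h\in\Cc(B)$. By Lemma \ref{l:jets} this forces $\lambda(x)^{-1}\delta_x=\delta_{\Phi(x)}$ for every $x$, and so $\lambda\equiv1$. Hence the diffusions are not isomorphic, and by Theorem \ref{t:main} some indifference level at $x_0$ tells the models apart.
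\end{example}

\begin{example}
{\bf Removing a point.} Let $X$ be Brownian motion in $\R^d$, $d\geq2$, and delete a point outside $\overline W$. The point is never hit, so the process still does not explode and no value changes. The two state spaces are not diffeomorphic. In the punctured space only the Feller property fails.
\end{example}

\section{Concluding remarks}

For one-dimensional threshold problems, the first derivative of the value in a parameter gives the discount factor at a single threshold, and this is the basis of the inverse theory in \cite{HK, Klimmek}. In several dimensions the first derivative gives only averages over the stopping boundary. We have shown that the remainder in the envelope theorem separates these averages into the contributions of individual points. The lump sum then plays the same role as in dimension one: it orders the stopping boundaries and moves them through the state space. Within the class of smooth elliptic models satisfying Assumption \ref{a:feller}, an investor's willingness to stop at one state therefore reveals her beliefs and rewards at all other states, up to their labelling.

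The result is an identification theorem for exact data. It uses rewards of unbounded size, and the approximation step in Lemma \ref{l:steep} is not quantitative, so we obtain no stability estimate. We do not know whether a finite-dimensional family of contracts suffices, or whether the theorem extends to degenerate diffusions, for which unique continuation can fail.

\end{document}
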